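# The Cost of Selecting the Goal Prior by Free Energy Minimization in Linear Gaussian Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active inference (ActInf) controller of van de Laar, Özçelikkale and Wymeersch encodes a quadratic cost in a goal prior with a free scale $\lambda$. We ask what happens when the free energy itself selects the goal prior. We consider linear Gaussian plants that are not open-loop stable, controlled with a receding horizon $T$. Under an excitation condition, which holds whenever the full state is measured in noise, online gradient descent in $1/\lambda$ converges almost surely for large $T$. The limit is stabilizing, but its stability margin vanishes as $T$ grows and its average cost is of order $T$. Under the same condition, the fixed $\lambda$ with the lowest long-run free energy has a cost of order $T^{k/(k+1)}$ for an integer $k\ge1$. If no pole lies on the unit circle, every causal choice of the prior covariances without regret against the infinitely precise prior costs at least a constant times $T/\log T$. This order is attained for some plant. The cost of linear quadratic Gaussian (LQG) control stays bounded in $T$.

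**Index terms** — *Active Inference, Stochastic Optimal Control, Precision Learning, Stability*

## 1 Introduction

Inference-based controllers replace a cost $\ell$ by a prior proportional to $\exp(-\lambda\ell)$. The scale $\lambda$ is irrelevant to optimal control, but it affects inference. Conditioning on a precise goal makes the agent expect help from the noise [2], as in risk-seeking control [3].

In [1], such a controller is derived from the free energy principle, with the goal prior acting on both the current state and the future trajectory. For linear Gaussian systems it tends to the LQG controller as $\lambda\to0$. The simulations in [1] also show that $\lambda=1$ gives a higher cost but a lower terminal free energy than $\lambda=0.1$. This is read there as a sign of a better model, in the spirit of the good regulator theorem [4]. It suggests letting the free energy choose $\lambda$.

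Similar tuning rules are in use. In [5], the cost scale is estimated by expectation maximization, and [6] notes that risk seeking then grows as the planned cost falls. Precisions of reactive ActInf controllers are learned by gradient descent in [7, 8]. In [8], performance is reported to deteriorate when the precisions of the goal-encoding prior are learned too, and [9] shows that the learned sensor precisions are biased. To our knowledge, closed-loop convergence and cost have not been determined for a planning agent that tunes its goal prior.

Tuning towards instability has also been studied. It is argued to follow from free energy minimization in perception [10]. It is produced by a purpose-built adaptation law in [11], and by fast estimation of an unknown plant in [12]. In our setting the plant is known, and the cause is the length of the plan.

Our contributions concern the controller of [1] on linear Gaussian plants that are not open-loop stable:

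1. Under an excitation condition and for long horizons, we prove that gradient learning of $1/\lambda$ converges from every initial condition, to a nearly unstable loop with cost of order $T$.
2. Under the same condition, we find the exact asymptotics of the fixed $\lambda$ that minimizes the long-run free energy. Its cost grows at least like $\sqrt T$, and like $T^{4/5}$ for the system simulated in [1].
3. For plants without poles on the unit circle, we prove a lower bound of order $T/\log T$ for all no-regret rules, even with freely chosen prior covariances. We give a plant for which it is sharp.

Sec. 2 gives the model and Sec. 3 evaluates the free energy. Sec. 4 states the results, Sec. 5 treats two examples, and Sec. 6 concludes. Proofs are in the Appendix.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\rho(\cdot)$ for the spectral radius. A matrix is *stable* if $\rho<1$. Blocks $[M]_{ij}$ are indexed from zero. Constants $c,c'>0$ may change from line to line. Unless stated otherwise, they and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the plant and the cost. For symmetric matrices, $\asymp$ refers to the semidefinite order.

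## 2 System Model

### 2.1 Dynamical System Model

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$ and independent white Gaussian noises of precisions $W_w,W_v\succ0$. Throughout, $(A,B)$ is stabilizable, $(A,C)$ is detectable, and the Kalman filter is in steady state.

The state belief is then $p_e=\mathcal N(\hat x_t,V)$ with $V\succ0$, starting from a given $\hat x_0$. Under any causal control,
$$\hat x_{t+1}=A\hat x_t+Bu_t+\epsilon_{t+1},\qquad N:=\operatorname{Cov}(\epsilon_t)=AVA^\top+W_w^{-1}-V.\tag{2}$$
Each $\epsilon_{t+1}$ is zero-mean Gaussian and independent of the information at time $t$. Neither $\epsilon_t$ nor $x_t-\hat x_t$ depends on the controls [13].

### 2.2 Control Objective

For $Q,R\succ0$, performance is measured by
$$\mathcal J=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\,\ell(x_s,u_s),\qquad \ell(x,u)=\tfrac12x^\top Qx+\tfrac12u^\top Ru.\tag{3}$$
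The horizon-$T$ LQG gain converges to the optimal stationary gain, which is stabilizing [13]. Hence the cost of receding-horizon LQG control stays bounded as $T\to\infty$.

## 3 Active Inference

### 3.1 Goal Priors

For covariances $\theta=(\Theta_x,\Theta_u)$, the normalized goal prior is
$$\tilde p_\theta=\prod_{k=0}^{T}\mathcal N(x_{t+k}\mid0,\Theta_x)\prod_{k=0}^{T-1}\mathcal N(u_{t+k}\mid0,\Theta_u).\tag{4}$$
The prior of [1] is $\theta=\tau(Q^{-1},R^{-1})$, where we call $\tau=1/\lambda$ the *temperature*.

### 3.2 Free Energy Objective

The free energy of [1] splits into a past part and a future part. The minimum of the past part does not depend on the goal prior. The minimum of the future part is
$$G(\theta,\hat x_t)=\min_q\ \mathbb E_q\!\left[\log\frac{q}{p_e\,\overline p_t\,\tilde p_\theta}\right].\tag{5}$$
Here $\overline p_t$ is the law of the future states and observations given $x_t$ and the controls. The action is the mode of the $u_t$-marginal of the minimizer.

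Let $\Delta=\operatorname{diag}(V,W_w^{-1},\dots,W_w^{-1})$, with $T+1$ blocks. Define the symmetric block tridiagonal matrix $H$ by
$$z^\top Hz=\sum_{k=0}^{T}\big|\Theta_x^{1/2}(z_k-A^\top z_{k+1})\big|^2+\sum_{k=1}^{T}\big|\Theta_u^{1/2}B^\top z_k\big|^2,\qquad z_{T+1}=0,\tag{6}$$
and put $M=\Delta+H$.

**Lemma 1.** *The action is $u_t=-K\hat x_t$, and*
$$G(\theta,\hat x)=\tfrac12\log\det(2\pi M)+\tfrac12\hat x^\top S\hat x,\qquad S=[M^{-1}]_{00},\qquad K=\Theta_uB^\top[M^{-1}]_{10}.\tag{7}$$

*Proof.* See Appendix A.

We extend (7) to singular covariances by continuity. The infinitely precise prior $\theta=0$ gives $K=0$.

### 3.3 Long Horizons

For the prior of [1] we have $H=\tau H_1$, and
$$2\,\partial_\tau G=h_T(\tau)-\hat x^\top D_T(\tau)\hat x,\qquad h_T=\operatorname{tr}(M^{-1}H_1),\quad D_T=[M^{-1}H_1M^{-1}]_{00}.\tag{8}$$
Let $F_T(\tau)=A-BK_T(\tau)$, and let $\mathcal A_T$ be the set of $\tau\ge0$ for which $F_T(\tau)$ is stable. On $\mathcal A_T$, the stationary covariance of $\hat x_t$ and the cost are
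$$X_T=\sum_{j\ge0}F_T^jN(F_T^j)^\top,\qquad \mathcal J_T=\tfrac12\operatorname{tr}(QV)+\tfrac12\operatorname{tr}\big((Q+K_T^\top RK_T)X_T\big).\tag{9}$$

The next lemma shows that $K_T$ has a limit $K_\infty$. We define $F_\infty$, $\mathcal A_\infty$ and $X_\infty$ from this limit.

**Condition (E).** For every $\tau\ge0$, the pair $(F_\infty(\tau),N^{1/2})$ is stabilizable.

In words, the innovations excite every closed-loop mode that is not stable. If $C$ has full column rank, then $N\succ0$ and (E) holds.

**Lemma 2.**

*(a) Uniformly in $T$ and $\tau$, we have $h_T\asymp T/(1+\tau)$, $S_T\asymp I/(1+\tau)$ and $D_T\asymp I/(1+\tau)^2$.*

*(b) The functions $K_T$, $S_T$ and $h_T/T$ converge uniformly on $[0,\infty]$ to continuous limits $K_\infty$, $S_\infty$ and $h_\infty$. The limit $K_\infty$ is analytic, and $\|K_T-K_\infty\|\lesssim r^T$ for some $r<1$.*

*(c) There are $T_0$, $\bar\tau$, $\kappa<1$ and a norm $|\cdot|_*$ such that $|F_T(\tau)x|_*\le\kappa|x|_*$ for $\tau\ge\bar\tau$ and $T_0\le T\le\infty$.*

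*(d) Under (E), $T_0$ can be chosen so that every $F=F_T(\tau)$ with $T_0\le T\le\infty$ satisfies, for all $m$,*
$$\sum_{j\le m}F^j(F^j)^\top\preceq c\Big(I+\sum_{j<m}F^jN(F^j)^\top\Big).\tag{10}$$

*Proof.* See Appendix B.

**Remark 1** (The mechanism). In (8), the term $h_T$ favors a lower temperature and grows with $T$. The opposing term depends on the actual state and has no factor $T$. The two can cancel only when $|\hat x|^2$ is of order $T$ or more.

## 4 From Free Energy Minimization to the Edge of Stability

Our question is: *"How well does the agent regulate when the free energy selects its goal prior?"* We consider three kinds of selection rule.

### 4.1 First Rule: Online Gradient Descent

The agent applies $u_t=-K_T(\tau_t)\hat x_t$ and updates
$$\tau_{t+1}=\max\{0,\ \tau_t-2\gamma_t\,\partial_\tau G(\tau_t,\hat x_t)\}.\tag{11}$$
The steps $\gamma_t>0$ are deterministic and nonincreasing, with $\sum\gamma_t=\infty$, $\sum\gamma_t^2<\infty$ and $\gamma_{t+1}/\gamma_t\to1$.

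We call $\tau\in\mathcal A_T$ *balanced* if the stationary mean of the gradient vanishes:
$$h_T(\tau)=\operatorname{tr}\big(D_T(\tau)X_T(\tau)\big).\tag{12}$$

**Theorem 1.** *Let (i) $\rho(A)\ge1$, (ii) (E) hold, and (iii) $T\ge T_0$. Then, for every $\tau_0\ge0$ and $\hat x_0$, the sequence $\tau_t$ converges almost surely to a balanced, possibly random, temperature $\tau_\infty$. Moreover,*
$$\frac1t\sum_{s<t}\ell(x_s,u_s)\to\mathcal J_T(\tau_\infty)\quad\text{almost surely.}$$

*Proof.* See Appendix C.

The initial temperature need not be stabilizing, and $\mathcal A_T$ need not be an interval. Learning therefore succeeds in stabilizing the plant. The next result shows how narrowly it does so.

**Theorem 2.** *(a) For large $T$, every balanced $\tau$ satisfies*
$$\mathcal J_T(\tau)\asymp T,\qquad 0<1-\rho(F_T(\tau))\lesssim T^{-1/(2n-1)}.$$

*(b) Let $\rho(A)>1$, so that $\delta:=\inf\{\|W_w^{1/2}EV^{1/2}\|:\rho(A-E)<1\}$ is positive. For every $T\ge1$, every $Q,R\succ0$ and every balanced $\tau$,*
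$$\operatorname{tr}\big(V^{-1}X_T(\tau)\big)\ge\frac{8\delta}{1+2\delta}\,T.\tag{13}$$

*Proof.* See Appendix D.

Condition (12) is unchanged if the gradient is taken in $\lambda$ or $\log\lambda$. Since $\delta$ does not depend on $Q$ or $R$, reshaping the goal prior cannot avoid (13) while its scale is balanced.

### 4.2 Second Rule: The Best Fixed Temperature

Rule (11) ignores the influence of $\tau$ on the states visited later. A designer can account for this by minimizing the long-run average of $\mathbb E\,G$, which is
$$\bar G_T(\tau)=\tfrac12\log\det(2\pi M)+\tfrac12\sum_{j\ge0}\operatorname{tr}\big(S_TF_T^jN(F_T^j)^\top\big).\tag{14}$$

**Theorem 3.** *Let (i) $\rho(A)\ge1$ and (ii) (E) hold, and put $\tau_c=\inf\mathcal A_\infty$. There are an integer $k\ge1$ and a nonzero $Y\succeq0$ with*
$$(\tau-\tau_c)^kX_\infty(\tau)\to Y\qquad(\tau\downarrow\tau_c).\tag{15}$$
*For large $T$, $\bar G_T$ has a global minimizer. Any such minimizers $\tau_T^*$ are stabilizing and satisfy, as $T\to\infty$, $\rho(F_T(\tau_T^*))\to1$ and*
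$$\tau_T^*-\tau_c\sim\Big(\frac{b}{T}\Big)^{\frac1{k+1}},\qquad \mathcal J_T(\tau_T^*)\sim\tfrac12\operatorname{tr}\big((Q+K_c^\top RK_c)Y\big)\Big(\frac Tb\Big)^{\frac k{k+1}},\tag{16}$$
*where $K_c=K_\infty(\tau_c)$ and $b=k\operatorname{tr}(S_\infty(\tau_c)Y)/h_\infty(\tau_c)$.*

*If the unit-circle eigenvalues of $F_\infty(\tau_c)$ are simple and their moduli have nonzero derivatives in $\tau$, then $k=1$.*

*Proof.* See Appendix E.

For long horizons the free energy thus selects essentially the largest stabilizing $\lambda$. LQG control lies at the opposite end of the range.

### 4.3 Third Rule: Any Choice Without Regret

Now let $\theta_t$ be any causally chosen pair of covariances. We require only that the agent do as well as the prior $\theta=0$ on the states it actually visits:
$$\liminf_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\big[G(\theta_s,\hat x_s)-G(0,\hat x_s)\big]\le0.\tag{17}$$

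This holds if $\theta_t$ minimizes $G(\cdot,\hat x_t)$ over a fixed family containing $0$. It also holds if $\theta_t$ minimizes $\sum_{s\le t}G(\cdot,\hat x_s)$ over such a family. In the latter case, induction gives the "be the leader" inequality $\sum_{s\le t}G(\theta_s,\hat x_s)\le\sum_{s\le t}G(\theta_t,\hat x_s)$ [14].

**Theorem 4.** *Let (i) $\rho(A)>1$, (ii) $A$ have no eigenvalue on the unit circle, and (iii) $T\ge2$. Then every rule satisfying (17) has*
$$\mathcal J\ge c\,T/\log T.$$
*Conversely, there is a plant with $n=2$ satisfying (i) and (ii) such that, for every $T\ge2$, some rule satisfying (17) has $\mathcal J\lesssim T/\log T$.*

*Proof.* See Appendix F.

Condition (E) is not needed here.

## 5 Examples

### 5.1 An Unstable Scalar Plant

Let $n=1$ with scalar input and output, and $A>1$. The matrix $M$ is positive definite with nonpositive off-diagonal entries, so $M^{-1}$ is entrywise nonnegative. Since $(\tau M^{-1})'=M^{-1}\Delta M^{-1}$, we get
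$$(BK_T)'\ge BK_T\,VS_T/\tau\ge0.$$
In integrated form, this inequality passes to $T=\infty$.

At $\tau_c$ we have $|F_\infty|=1$. Hence $BK_\infty>0$ there, $\tau_c>0$, and $F_\infty'(\tau_c)\ne0$. Thus $k=1$. Since $X_T=N/(1-F_T^2)$, the orders of growth are:

| Temperature | Cost | Margin $1-\rho$ |
|---|---|---|
| LQG limit | $1$ | $1$ |
| Minimizer of (14) | $T^{1/2}$ | $T^{-1/2}$ |
| Learned by (11) | $T$ | $T^{-1}$ |

For $A=2$ and all other parameters equal to one, $V=(1+\sqrt5)/4$ and $\delta=\sqrt V$. Stability requires $K_T>1$, so (13) gives $\mathcal J_T>X_T>2T$ at every balanced temperature. The optimal cost is about $7.7$.

### 5.2 The System Simulated in [1]

Here $C=Q=R=W_v=W_w=I$ and
$$A=\begin{pmatrix}1&0.1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0.1&0.5\\0.05&0.5\end{pmatrix}.$$
Expanding (7) at $\tau=0$ gives $F_\infty=A-\tau^2E+O(\tau^3)$, with $E=BB^\top AV^{-1}$.

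The filter equation $V^{-1}=I+(AVA^\top+I)^{-1}$ implies $I/2\preceq V\preceq I$. Substituting this back, with $0.9I\preceq AA^\top\preceq1.11I$, gives $\|V^{-1}-1.58I\|\le0.11$. Since
$$BB^\top A=\begin{pmatrix}0.26&0.281\\0.255&0.278\end{pmatrix},$$
all entries of $E$ lie in $[0.35,0.5]$.

With $\Lambda=\operatorname{diag}(\tau,1)$,
$$\Lambda F_\infty\Lambda^{-1}=I+\tau\Omega+O(\tau^2),\qquad \Omega=\begin{pmatrix}0&0.1\\-E_{21}&0\end{pmatrix}.$$
For small $\tau>0$, the eigenvalues therefore form a pair $z,\bar z$ with $|1-z^2|\asymp\tau$. The eigenvectors converge to those of $\Omega$. Also
$$|z|^2=\det F_\infty=1-\tau^2(E_{11}+E_{22}-0.1E_{21})+O(\tau^3),$$
so $1-|z|^2\asymp\tau^2$ and $\tau_c=0$.

The rescaled noise covariance $\Lambda N\Lambda$ tends to $N_{22}e_2e_2^\top$, and no left eigenvector of $\Omega$ is orthogonal to $e_2$. In the eigenbasis, $\Lambda X_\infty\Lambda$ thus has diagonal entries of order $\tau^{-2}$ and off-diagonal entries $O(\tau^{-1})$. Hence $\operatorname{tr}X_\infty\asymp\tau^{-4}$, and $k=4$.

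By Theorem 3, the long-run free energy is minimized at $\lambda\asymp T^{1/5}$, with a cost of order $T^{4/5}$.

### 5.3 Discussion

Fix $\tau_1<\tau_2$ in $\mathcal A_\infty$. By Lemma 2, $\bar G_T(\tau_2)-\bar G_T(\tau_1)\asymp T$ for large $T$. The larger of two stabilizing values of $\lambda$ therefore has the lower free energy, whatever their costs. The ordering observed in [1] at $T=10$ becomes automatic at long horizons, where it says nothing about the quality of regulation.

The normalization in (4), which is also used in [1], is essential. With the unnormalized factor $\exp(-\lambda\sum\ell)$, the quantity (5) increases with $\lambda$, and minimization leads to the LQG limit. The growth in cost comes from treating the preference as a probability model to be fitted.

## 6 Conclusions

For the linear Gaussian ActInf controller of [1], selecting the goal prior by free energy makes long planning horizons harmful when the plant is not open-loop stable. Under the stated assumptions, the cost is of order $T$ for gradient learning and at least of order $\sqrt T$ for the best fixed temperature. It is at least of order $T/\log T$ for every no-regret rule. In the first two cases the loop stays stable while its margin tends to zero.

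These results concern exact minimization of (5) with a known model and a steady-state filter. They do not cover nonlinear plants or objectives with added epistemic terms.

# Appendix

## A Proof of Lemma 1

The minimum in (5) is $-\log Z$ with $Z=\int p_e\overline p_t\tilde p_\theta$, and the minimizer is the normalized integrand. The future observations integrate out.

Shift time to $t=0$. Consider the auxiliary model with dynamics (1) and independent variables
$$x_0\sim\mathcal N(\hat x,V),\qquad u_k\sim\mathcal N(0,\Theta_u),\qquad n_k\sim\mathcal N(0,\Theta_x).$$
Put $s_k=x_k+n_k$. Then $Z$ is the density of $s_{0:T}$ at zero, and the minimizer is the conditional law given $s=0$.

The change of variables
$$d_0=s_0,\qquad d_k=s_k-As_{k-1}=Bu_{k-1}+w_{k-1}+n_k-An_{k-1}$$
has unit determinant. The vector $d$ has mean $(\hat x,0,\dots,0)$ and covariance $M$, which gives the formula for $G$. Among the $d_k$, only $d_1$ is correlated with $u_0$, and $\operatorname{Cov}(u_0,d_1)=\Theta_uB^\top$. Gaussian conditioning gives the formula for $K$. ∎

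We record two consequences. Put
$$\tilde H=\Delta^{-1/2}H\Delta^{-1/2},\qquad \mathcal B=W_w^{1/2}B\Theta_uB^\top W_w^{1/2},\qquad \beta=\|\mathcal B\|.$$
Then
$$\tilde H\text{ has at least }T\text{ eigenvalues}\ge\beta,\qquad \|W_w^{1/2}BKV^{1/2}\|\le\beta/2.\tag{18}$$
The first claim holds because $\tilde H\succeq\operatorname{diag}(0,\mathcal B,\dots,\mathcal B)$. For the second, note that $W_w^{1/2}BKV^{1/2}=\mathcal B\,[(I+\tilde H)^{-1}-\frac12I]_{10}$, and the matrix in brackets has norm at most $\frac12$.

## B Proof of Lemma 2

Suppose $F_0-EL$ is stable, $F$ is near $F_0$, and $z_{j+1}=F^\top z_j+r_j$. Write
$$z_{j+1}=(F-EL)^\top z_j+L^\top E^\top z_j+r_j.$$
Young's convolution inequality gives, uniformly in $m$ and in $F$ near $F_0$,
$$\sum_{j\le m}|z_j|^2\lesssim|z_0|^2+\sum_{j<m}\big(|E^\top z_j|^2+|r_j|^2\big).\tag{19}$$

*(a)* Apply (19) to $(A,B)$, running backward from $z_{T+1}=0$. By (6), the spectrum of $\tilde H_1=\Delta^{-1/2}H_1\Delta^{-1/2}$ lies in an interval $[a_-,a_+]\subset(0,\infty)$ independent of $T$. The claim follows from
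$$h_T=\operatorname{tr}\big(\tilde H_1(I+\tau\tilde H_1)^{-1}\big),$$
$$V^{1/2}S_TV^{1/2}=[(I+\tau\tilde H_1)^{-1}]_{00},\qquad V^{1/2}D_TV^{1/2}=[\tilde H_1(I+\tau\tilde H_1)^{-2}]_{00}.$$

*(b)* Put $U=I-\tilde H_1/a_+$ and $\omega=a_+\tau/(1+a_+\tau)\in[0,1]$. Then $\|U\|\le r:=1-a_-/a_+$, and
$$(I+\tau\tilde H_1)^{-1}=(1-\omega)\sum_{i\ge0}\omega^iU^i,\qquad \tau(1-\omega)=\omega/a_+.$$
Since $U$ is block tridiagonal, $[U^i]_{00}$ and $[U^i]_{10}$ are independent of $T$ for $T>i$. Likewise, all but $O(i+1)$ diagonal blocks of $\tilde H_1U^i$ equal one matrix independent of $T$. Termwise convergence and the geometric bound prove (b). They also show that $K_\infty$ is analytic in $\omega$ for $|\omega|<1/r$.

*(c)* The gain $K_T(\infty)=R^{-1}B^\top[H_1^{-1}]_{10}$ is that of Lemma 1 with $\Delta=0$. In this noise-free model, the control posterior is Gaussian and proportional to $\exp(-\sum\ell)$. So $K_T(\infty)$ is the horizon-$T$ LQG gain, and $F_\infty(\infty)$ is stable. Choose a norm in which $F_\infty(\infty)$ is a strict contraction, and use (b).

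*(d)* Apply (19) with $E=N^{1/2}$ and $r_j=0$. Finitely many of the resulting neighborhoods cover the compact set $F_\infty([0,\infty])$. By (b), they also cover $F_T([0,\infty])$ for large $T$. ∎

## C Proof of Theorem 1

Fix $T$, drop it from the notation, and write $x_s$ for $\hat x_s$. In this proof, constants may also depend on $T$, the steps and the sample path. Let $\mathbb E_s$ denote conditional expectation at time $s$. Put
$$\Gamma(a,b)=\sum_{a\le s<b}\gamma_s,\qquad \xi_s=\gamma_s|x_s|_*^2.$$
By (8) and (11),
$$\tau_{s+1}-\tau_s\ge\gamma_s\big(x_s^\top D(\tau_s)x_s-h(\tau_s)\big)\ge-\gamma_sh(0).\tag{20}$$
The first inequality is an equality when $\tau_{s+1}>0$.

We use the fact that a martingale with almost surely summable conditional variances converges almost surely. In particular, $\sum\gamma_s(|\epsilon_{s+1}|^2-\operatorname{tr}N)$ converges, so
$$\gamma_s|\epsilon_{s+1}|^2\to0,\qquad \sum_{a\le s<b}\gamma_s|\epsilon_{s+1}|^2\lesssim1+\Gamma(a,b).\tag{21}$$

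**Step 1: $\xi_s$ and $\tau_s$ are bounded.** We always have $\xi_{s+1}\le c\xi_s+c\gamma_s|\epsilon_{s+1}|^2$. If $\tau_s\ge\bar\tau$, then
$$\xi_{s+1}\le\kappa\xi_s+c\gamma_s|\epsilon_{s+1}|^2.\tag{22}$$
If $\tau_s<\bar\tau$ and $s\ge1$, then (20) gives
$$\tau_{s-1}+\gamma_{s-1}x_{s-1}^\top D(\tau_{s-1})x_{s-1}\le\bar\tau+\gamma_0h(0).$$
This bounds $\tau_{s-1}$, then $\xi_{s-1}$ by Lemma 2(a), and then $\xi_{s+1}$. In both cases $\xi_{s+1}\le\kappa\xi_s+c'$. Hence $\xi_s$ and the increments of $\tau_s$ are bounded.

Suppose $\tau_s$ is unbounded, and take $L$ large. Let $b$ be the first time with $\tau_b\ge3L$, and let $a-1$ be the last earlier time with $\tau_{a-1}\le L$. Then $\tau_a\le2L$, and $\tau_s\in(L,3L)$ for $a\le s<b$. Summing (22) and using (21) gives $\sum_{a\le s<b}\xi_s\lesssim1+\Gamma(a,b)$. By Lemma 2(a),
$$L\le\tau_b-\tau_a\le cL^{-2}(1+\Gamma(a,b))-c'L^{-1}\Gamma(a,b).$$
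This is impossible for large $L$.

**Step 2: A summability bound.** Now $D(\tau_s)\succeq cI$. Summing (20) shows that the partial sums of $\gamma_s(|x_s|^2-c')$ are bounded above for a suitable $c'$. Abel summation against the nonincreasing sequence $\gamma_s$, together with $\sum\gamma_s^2<\infty$, yields
$$\sum_s\gamma_s^2|x_s|^2<\infty.\tag{23}$$

**Step 3: Local drift.** We use a perturbed test function, a standard device in stochastic approximation [15]. Define
$$g(\tau)=\sum_{j\ge0}\operatorname{tr}\big(DF^jN(F^j)^\top\big)-h.$$
By (10), $g=+\infty$ outside $\mathcal A_T$. On $\mathcal A_T$, Cramer's rule for $X=FXF^\top+N$ shows that $g$ equals a single rational function. This function is negative for large $\tau$, by Lemma 2(a,c). Its zeros in $\mathcal A_T$, the balanced temperatures, are therefore finite in number.

Fix $\tau^\circ$ with $g(\tau^\circ)\ne0$. Evaluating all quantities at $\tau^\circ$, choose $P\succeq0$ as follows, with $\varepsilon>0$ small.

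- If $g>0$, let $P=(1-\varepsilon)\sum_{j<m}(F^j)^\top DF^j$ with $m$ large. Then $D-P+F^\top PF\succ0$ and $\operatorname{tr}(PN)>h$.
- If $g<0$, let $P=(1+\varepsilon)\sum_{j\ge0}(F^j)^\top DF^j$. Then $D-P+F^\top PF\prec0$ and $\operatorname{tr}(PN)<h$. In this case $\tau^\circ>0$, since $F(0)=A$ is not stable.

Put
$$\tilde\tau_s=\tau_s+\gamma_sx_s^\top Px_s,\qquad \mu_{s+1}=\gamma_{s+1}\big(x_{s+1}^\top Px_{s+1}-\mathbb E_s[x_{s+1}^\top Px_{s+1}]\big).$$
We have $\mathbb E_s\mu_{s+1}^2\lesssim\gamma_s^2(1+|x_s|^2)$. By (23), $\sum\mu_s$ converges almost surely. By linearity, it does so for all $P$ simultaneously.

With $q_s=\gamma_{s+1}/\gamma_s\to1$, and with $D,F,h$ evaluated at $\tau_s$,
$$\tilde\tau_{s+1}-\tilde\tau_s-\mu_{s+1}\ge\gamma_s\big[x_s^\top(D-P+q_sF^\top PF)x_s+q_s\operatorname{tr}(PN)-h\big].$$
Equality holds if $\tau_{s+1}>0$. Hence there are a neighborhood $\mathcal U$ of $\tau^\circ$ and an $\eta>0$ such that, for large $s$ with $\tau_s\in\mathcal U$,
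$$\operatorname{sign}(g(\tau^\circ))\,(\tilde\tau_{s+1}-\tilde\tau_s-\mu_{s+1})\ge\eta\gamma_s.\tag{24}$$

**Step 4: All limit points are stabilizing.** Let $\mathcal I=[\liminf\tau_s,\limsup\tau_s]$, and suppose $g(\tau^\circ)>0$ for some $\tau^\circ\in\mathcal I$. If $\mathcal I$ is a point, (24) gives $\tilde\tau_s\to\infty$, contradicting Step 1.

Otherwise, choose $\alpha<\alpha'$ with $[\alpha,\alpha']\subset\mathcal U\cap\operatorname{int}\mathcal I$. There are arbitrarily late times $a\le b$ with
$$\tau_{a-1}>\alpha',\qquad \tau_s\in[\alpha,\alpha']\ \ (a\le s<b),\qquad \tau_b<\alpha.$$
By (20), $\tau_a\ge\alpha'-o(1)$, so $a<b$.

The last step is downward, so $x_{b-1}^\top Dx_{b-1}<h(0)$. Thus $x_{b-1}$ is bounded, and $\xi_b=o(1)$ by (21). Since $P\succeq0$,
$$\tilde\tau_b-\tilde\tau_a\le\alpha-\alpha'+o(1).$$
But (24) gives $\tilde\tau_b-\tilde\tau_a\ge-o(1)$, a contradiction. Therefore $g\le0$ on $\mathcal I$, and $\mathcal I\subset\mathcal A_T$.

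**Step 5: $\xi_s\to0$.** Eventually $\tau_s$ stays in a compact interval inside $\mathcal A_T$. On this interval, $F(\tau)$ is a uniform strict contraction in the norm defined by $\sum_j(F(\tau)^j)^\top F(\tau)^j$. Changing $\tau$ to $\tau'$ changes this norm by a factor of at most $e^{c|\tau-\tau'|}$.

By (20), the total variation of $\tau_s$ between times $a$ and $b$ is at most $\sup_s\tau_s+2h(0)\Gamma(a,b)$. Since $\gamma_s\to0$, there is a $\kappa'<1$ such that, for all sufficiently late $a<b$,
$$\|F(\tau_{b-1})\cdots F(\tau_a)\|\lesssim(\kappa')^{b-a}.\tag{25}$$
Gaussian tails give $|\epsilon_s|^2=O(\log s)$, so $|x_s|^2=O(\log s)$. Monotonicity and square summability give $\gamma_s=O(s^{-1/2})$. Hence $\xi_s\to0$. Consequently $\tilde\tau_s-\tau_s\to0$ and $\tau_{s+1}-\tau_s\to0$.

**Step 6: Convergence.** If $\mathcal I$ is not a point, its interior contains some $\tau^\circ$ with $g(\tau^\circ)<0$. A small interval around $\tau^\circ$ is then crossed upward infinitely often. By Step 5, along late crossings $\tilde\tau_s$ gains the length of this interval, up to $o(1)$. By (24), it gains at most $o(1)$.

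So $\tau_s$ converges to some $\tau_\infty$. If $g(\tau_\infty)<0$, then (24) gives $\tilde\tau_s\to-\infty$, which is impossible. Thus $\tau_\infty$ is balanced.

**Step 7: The cost.** For each of the finitely many balanced $\tau$, run the fixed-temperature loop on the same noise, and call its estimate $x_s^\tau$. By the ergodic theorem, its average cost tends to $\mathcal J_T(\tau)$ and the average of $|x_s^\tau|^2$ converges.

On the event $\{\tau_\infty=\tau\}$, the difference $d_s=x_s-x_s^\tau$ obeys
$$d_{s+1}=F(\tau_s)d_s+(F(\tau_s)-F(\tau))x_s^\tau.$$
By (25) and Young's inequality, $t^{-1}\sum_{s<t}|d_s|^2\to0$. The two loops have the same estimation error and the same limiting gain, so their average costs agree. ∎

## D Proof of Theorem 2

*(a)* Lemma 2(a) and (12) give $\operatorname{tr}X_T\asymp T(1+\tau)$. For $\tau\ge\bar\tau$, Lemma 2(c) gives $\operatorname{tr}X_T=O(1)$. So for large $T$, every balanced $\tau$ is below $\bar\tau$, and $\operatorname{tr}X_T\asymp T$. Since $K_T$ is uniformly bounded, $\mathcal J_T\asymp T$.

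Put $\bar\rho=\max\{\rho(F_T),\frac12\}$. Expanding powers of a Schur form gives $\|F_T^j\|\lesssim(j+1)^{n-1}\bar\rho^{\,j}$. Hence
$$\operatorname{tr}X_T\lesssim(1-\bar\rho)^{-(2n-1)},\tag{26}$$
which proves the bound on the margin.

*(b)* Let $Z=\tilde H(I+\tilde H)^{-1}$, so that $0\preceq Z\preceq I$. Then
$$\tau h_T=\operatorname{tr}Z,\qquad \tau D_T=V^{-1/2}[Z(I-Z)]_{00}V^{-1/2}\preceq\tfrac14V^{-1}.$$
By (12) and (18),
$$\operatorname{tr}(V^{-1}X_T)\ge4\operatorname{tr}Z\ge\frac{4T\beta}{1+\beta}.$$
Since $A-BK_T$ is stable, (18) also gives $\beta\ge2\delta$. This proves (13). ∎

## E Proof of Theorem 3

**The pole.** The function $\det(I-F_\infty\otimes F_\infty)$ is analytic in $\omega$ near $[0,1]$ and nonzero at $\omega=1$. It vanishes wherever $\rho(F_\infty)=1$. Thus $\mathcal A_\infty$ is a finite union of intervals. It is open and does not contain $0$, so $\tau_c\notin\mathcal A_\infty$, while all slightly larger $\tau$ belong to it.

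By Cramer's rule, $X_\infty$ extends meromorphically to a neighborhood of $\tau_c$. By (10) and Fatou's lemma, $\operatorname{tr}X_\infty\to\infty$ as $\tau\downarrow\tau_c$. This proves (15).

Under the final hypothesis of the theorem, the spectral projections of the critical eigenvalues are bounded near $\tau_c$. Hence $\|F_\infty(\tau)^j\|\lesssim(1-c(\tau-\tau_c))^j$ for $\tau$ slightly above $\tau_c$, which forces $k=1$.

**Comparison of horizons.** Let $F,F'$ be $F_T(\tau),F_\infty(\tau)$ in either order. Suppose $F$ is stable and its covariance satisfies $\operatorname{tr}X\le T^2$. By (10), $P=\sum_jF^j(F^j)^\top$ has norm $O(T^2)$. For large $T$,
$$P-F'PF'^\top=I+O(T^2r^T)\succeq\tfrac12I.$$
So $F'$ is stable, and $\sum_jF'^j(F'^j)^\top\preceq2P$. Its covariance $X'$ satisfies
$$X'-X=\sum_{j\ge0}F'^j\big(F'XF'^\top-FXF^\top\big)(F'^j)^\top=O(T^4r^T).\tag{27}$$

**Minimization.** For $T\ge T_0$, $\bar G_T$ is lower semicontinuous, finite exactly on $\mathcal A_T$, and tends to infinity with $\tau$. It therefore has minimizers, and all of them are stabilizing. Up to a constant in $\tau$, $2\bar G_T$ equals
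$$\Psi_T(\tau)=\int_{\tau_c}^\tau h_T(\sigma)\,d\sigma+\operatorname{tr}(S_TX_T).$$

Put
$$\phi(s)=h_\infty(\tau_c)\,s+\operatorname{tr}(S_\infty(\tau_c)Y)\,s^{-k}.$$
For fixed $s>0$, Lemma 2(b), (15) and (27) give
$$\Psi_T\big(\tau_c+sT^{-1/(k+1)}\big)=(1+o(1))\,T^{k/(k+1)}\phi(s).\tag{28}$$

In particular, $\Psi_T(\tau_T^*)\le o(T)$. By Lemma 2(a), this implies first that $\limsup\tau_T^*\le\tau_c$, and then that $\operatorname{tr}X_T(\tau_T^*)=O(T)$. The comparison above now gives $\tau_T^*\in\mathcal A_\infty$. Hence $\tau_T^*\to\tau_c$ from above.

Since (27) applies at $\tau_T^*$, (28) also holds with $s=s_T:=T^{1/(k+1)}(\tau_T^*-\tau_c)$. Optimality forces $\phi(s_T)\to\min\phi$, so $s_T\to b^{1/(k+1)}$. Substituting in (9) gives (16), and (26) gives $\rho\to1$. ∎

## F Proof of Theorem 4

Again write $x_s$ for $\hat x_s$.

### Lower Bound

Put $m_t=t^{-1}\sum_{s\le t}\mathbb E|x_s|^2$ and $m=\limsup m_t$. Since $\mathcal J\gtrsim m$, we may assume $m<\infty$.

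A left eigenvector $v$ of $A$ with eigenvalue $z$, $|z|>1$, satisfies
$$v^*Nv=(|z|^2-1)\,v^*Vv+v^*W_w^{-1}v>0.\tag{29}$$
In particular, $m\ge\operatorname{tr}N>0$.

Choose coordinates in which $A=\operatorname{diag}(A_+,A_-)$, with $A_+^{-1}$ and $A_-$ stable. The second block may be absent. In these coordinates, define a quadratic form by
$$\Pi=\operatorname{diag}\Big(L\sum_{j\ge1}(A_+^{-j})^\top A_+^{-j},\ -\sum_{j\ge0}(A_-^j)^\top A_-^j\Big).$$
Then $A^\top\Pi A-\Pi\succ0$. By (29), $\operatorname{tr}(\Pi N)>0$ for large $L$.

By (18), there is a $\beta_0>0$, independent of $T$, such that $\beta\le\beta_0$ implies $F^\top\Pi F-\Pi\succeq cI$. Call step $s$ *active* if $\beta(\theta_s)>\beta_0$. Let $\chi_s$ be its indicator, and let $p_t=t^{-1}\sum_{s<t}\mathbb E\chi_s$.

**Active steps are rare.** By (7) and (18),
$$2\big(G(\theta_s,x_s)-G(0,x_s)\big)\ge T\log(1+\beta_0)\,\chi_s-x_s^\top V^{-1}x_s.$$
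So (17) gives $p_t\le cm/T$ along a sequence $t\to\infty$.

**Inactive steps cause growth.** Let $f=\operatorname{arsinh}$ and $\Phi(x)=f(\varepsilon x^\top\Pi x)$. At an inactive step, put $\sigma=\varepsilon(1+|x_s|^2)$ and write
$$\varepsilon x_{s+1}^\top\Pi x_{s+1}=a+d+\zeta,\qquad a=\varepsilon x_s^\top\Pi x_s,$$
where $d$ is known at time $s$ and $\mathbb E_s\zeta=0$. With constants independent of $\varepsilon$,
$$|a|\lesssim\sigma,\qquad d\asymp\sigma,\qquad \mathbb E_s\zeta^2\lesssim\varepsilon\sigma.$$
It follows that $f(a+d/2)-f(a)\gtrsim\min\{1,\sigma\}$.

We have $0<f'\le1$ and $|f''|\le1$. Taylor's formula gives
$$\mathbb E_sf(a+d+\zeta)\ge f(a+d/2)-\tfrac12\mathbb E_s\zeta^2.$$
Distinguishing whether $\zeta\ge-d/2$ also gives the pointwise bound
$$f(a+d+\zeta)\ge f(a+d/2)-2\zeta^2/d.$$
Taking the better of the two,
$$\mathbb E_s\Phi(x_{s+1})-\Phi(x_s)\ge(c-c'\varepsilon)\min\{1,\sigma\}.$$
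For a fixed small $\varepsilon$, this is at least a constant $\eta>0$.

**Combining the estimates.** We have $|\Phi(x)|\lesssim\log(3+|x|^2)$, so $\mathbb E|\Phi(x_t)|=O(\log t)$. Summing the increments of $\Phi$ gives
$$\eta(1-p_t)\le\frac ct\sum_{s<t}\mathbb E\big[\chi_s\log(3+|x_s|^2+|x_{s+1}|^2)\big]+o(1).$$
By Jensen's inequality,
$$1\lesssim p_t\log(3+2m_t/p_t)+o(1).$$
The function $p\mapsto p\log(3+2m_t/p)$ is increasing. Inserting $p_t\le cm/T$ gives $1\lesssim(m/T)\log T$, which is the claim.

### Sharpness

Take $A=\operatorname{diag}(2,0)$, $B=e_1$, $C=W_v=I$ and a nondiagonal $W_w$. The equation $V^{-1}=I+(AVA^\top+W_w^{-1})^{-1}$ shows that $V_{12}\ne0$. Hence there is a $P\succ0$ with $e_1^\top VPe_1<0$. Fix $\Theta_x=(\varepsilon P)^{-1}$, with $\varepsilon$ so small that
$$\nu:=e_1^\top\Theta_x(V+\Theta_x)^{-1}e_1=e_1^\top(I+\varepsilon VP)^{-1}e_1>1.$$

**A prior that resets the state.** Block $(1,0)$ of $M^{-1}M=I$ gives
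$$[M^{-1}]_{10}=[M^{-1}]_{11}A\Theta_x(V+\Theta_x)^{-1}.$$
Let $e$ be the first coordinate vector of block $1$. Then
$$Ke_1=2\nu\,\Theta_u\,e^\top M^{-1}e\ge\frac{2\nu\Theta_u}{e^\top Me}=\frac{2\nu\Theta_u}{\Theta_u+c},$$
where $c$ is independent of $T$ and $\Theta_u$. Since $K=0$ at $\Theta_u=0$, some $\Theta_u=O(1)$ gives $Ke_1=2$. Call the resulting prior $\theta^*$. Its gain is bounded by (18), and its closed-loop matrix is a multiple of $e_1e_2^\top$.

For this prior, $\|\tilde H\|=O(1)$. Therefore $\log\det(I+\tilde H)\lesssim T$, and
$$V^{1/2}(V^{-1}-S)V^{1/2}=[\tilde H(I+\tilde H)^{-1}]_{00}\succeq\frac{[\tilde H]_{00}}{1+\|\tilde H\|}\succeq cI.$$
So there is a constant $L\ge1$ such that $G(\theta^*,x)\le G(0,x)$ whenever $|x|^2>LT$.

Let $\chi_s$ now indicate $|x_s|^2>LT$, and define $p_t$ accordingly. Use $\theta^*$ if $\chi_s=1$, and $\theta=0$ otherwise. This rule satisfies (17).

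**The cost.** For $s\ge1$, the second coordinate of $x_s$ is that of $\epsilon_s$. Put $r_s=|\epsilon_s|+|\epsilon_{s+1}|$. Then $|x_{s+1}|\lesssim r_s$ if $\chi_s=1$, and $|x_{s+1}|\le2|x_s|+r_s$ otherwise. Hence $|x_{s+1}|^2\lesssim T+r_s^2$, and
$$\log\frac{1+|x_{s+1}|}{1+|x_s|}\le\log2+cr_s-\tfrac12\chi_s\log T.$$
Averaging gives $\limsup p_t\lesssim1/\log T$.

The first coordinate $z_s$ of $x_s$ satisfies $\mathbb Ez_{s+1}^2\ge4\,\mathbb E[(1-\chi_s)z_s^2]$. Averaging again,
$$\frac3t\sum_{s<t}\mathbb Ez_s^2\le\frac4t\sum_{s<t}\mathbb E[\chi_sz_s^2]+o(1)\lesssim Tp_t+1+o(1).$$
The second coordinate and the estimation error have bounded variance, and the gains are bounded. Therefore $\mathcal J\lesssim T/\log T$. ∎
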